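\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\tr}{\tilde\rho}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{data}{Data}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Skew Brownian motion with a hidden Brownian interface:\\
the sharp minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian particle is skewed, with an unknown parameter $\theta\in(-1,1)$,
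when it meets an interface. It is observed at $n$ equidistant times in $[0,1]$.
For a fixed and known interface, $\theta$ is estimated with an error of order
$n^{-1/4}$. We consider an unobserved interface which moves as a Brownian motion
with known volatility $\sigma>0$, is independent of the noise driving the
particle, and starts from a bounded positive density. For $\sigma\neq1$, we prove
that there is a sharp transition governed by
\[
\lambda_c=\frac{\pi\sqrt{2+\sigma^2}}{\sigma}\log\frac{1+\sigma^2}{|1-\sigma^2|}.
\]
If $\theta^2\log n\le\lambda<\lambda_c$, the sample is asymptotically
indistinguishable from a Brownian one. If $\theta^2\log n\ge\lambda>\lambda_c$ and
the particle meets the interface, $\theta$ can be recovered up to $1/\log n$.
Conditionally on this meeting, the minimax error in probability is
$(1+o(1))\sqrt{\lambda_c/\log n}$. For $\sigma=1$, the law of the particle is
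equivalent to the Wiener measure for every $\theta$, and no consistent estimator
exists.
\end{abstract}

The Skew Brownian motion (SBM) is the simplest model of diffusion through a
semi-permeable barrier \cite{HS,L06}. Its statistical study is organized around
two questions: is an observed Brownian motion skew \cite{LMT14}, and how well can
its skewness $\theta$ be estimated from high-frequency data \cite{LMT19}?
Lejay and Mazzonetto \cite{LM} proved that the maximum likelihood estimator is
asymptotically mixed normal with rate $n^{1/4}$. They rely on limit theorems for
approximations of the local time \cite{J98,M19}.

In these works the statistician knows where the barrier is, and so knows which
observations, about $\sqrt n$ of them, are informative. An unknown threshold which
does not move can often be located very accurately, as was shown for the
oscillating Brownian motion in \cite{BR,BHR}. However, a membrane, a second
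particle or a resistance level in a market may well fluctuate and be absent from
the data. The basic model is then a barrier which is itself a Brownian motion.
Such dynamics have been studied for reflection \cite{STW,BN} and for skew-elastic
collisions \cite{FIK}. To the best of our knowledge, neither of the two questions
has been addressed for a hidden Brownian barrier, even at the level of
identifiability.

In this article, we answer both of them when the volatility $\sigma$ of the
barrier is known and its initial position has a bounded positive density. If
$\sigma\ne1$, the skewness is identifiable as soon as the particle meets the
barrier. The detection boundary and the minimax error are then both equal to
$\sqrt{\lambda_c/\log n}$ at first order, with an explicit constant. The
transition is abrupt: below the boundary the sample carries asymptotically no
information, while above it the relative error on $\theta$ tends to $0$. The
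constant $\lambda_c$ explodes as $\sigma\to1$. For $\sigma=1$, the skewness cannot
be estimated consistently, even from a continuous record.

The logarithm has the same origin as the marginal relevance of disorder in pinning
models \cite{GLT,BL}, whose partition functions have a transition when the
disorder is of order $(\log n)^{-1/2}$ \cite{CSZ}. This order also appears in the
detection of hidden paths \cite{ACHZ}. From Berger and Lacoin \cite{BL} we borrow
the idea of testing with a short-range chaos of slowly growing degree. See
\cite{BCT} for a recent form of it, and \cite{KWB} for low-degree projections of
likelihood ratios in general. In the pinning and path models, the hidden set is
independent of the noise. Here the contact times are a function of the very noise
which conceals them, and each contact modifies the later ones. This feedback acts
at the leading order. We handle it with a planar chain of two replicas and a test
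function in the spirit of Varadhan and Williams \cite{VW}. We never compute the
useful chaos. Instead, we let the correlation between the replicas vary and
extract it by a Tauberian argument.

\bigskip

\textbf{Outline.} The results are stated in Section~\ref{sec:main}.
Section~\ref{sec:add} contains a law of large numbers for additive statistics.
The second moment of the likelihood, from which $\lambda_c$ arises, is studied in
Section~\ref{sec:second}. In Section~\ref{sec:det}, we build statistics which
track the hidden local time. The theorems are proved in Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

Let $B$ and $W$ be standard Brownian motions and let $Y_0$ have a bounded,
everywhere positive density, the three being independent. For $\sigma>0$ and
$\theta\in(-1,1)$, the interface $Y$ and the particle $X$ are given by
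\begin{equation}\label{eq:model}
Y_u=Y_0+\sigma W_u,\qquad X_u=B_u+\theta L^0_u(X-Y),\qquad u\ge0,
\end{equation}
where $L^0$ is the symmetric semimartingale local time at $0$. Set
\[
s:=\sqrt{1+\sigma^2},\quad Z:=\frac{X-Y}{s},\quad L:=L^0(Z),\quad
\beta:=\frac{B-\sigma W}{s},\quad \beta':=\frac{\sigma B+W}{s}.
\]
The Brownian motions $\beta$ and $\beta'$ are independent, and \eqref{eq:model}
is equivalent to
\begin{equation}\label{eq:XZ}
Z=Z_0+\beta+\theta L,\qquad
X=B+\theta sL=\frac{Z-Z_0+\sigma^2\theta L+\sigma\beta'}{s}.
\end{equation}
Thus \eqref{eq:model} has a unique strong solution \cite{HS}, and $Z$ is a SBM of
parameter $\theta$. We write $\PP_\theta$ for the underlying probability.

\begin{data}\label{data}
We observe $\{X_{i/n}\}_{i=0,\dots,n}$, whose law is denoted by $Q^n_\theta$. The
volatility $\sigma$ is known. The process $Y$ is not observed.
\end{data}

\begin{remark}\label{rem:contact}
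The \emph{contact event} $\cC:=\{L_1>0\}$ is a.s.\ the event that $Z_0+\beta$
vanishes before time $1$. It does not depend on $\theta$, and $X=B$ on $[0,1]$
outside $\cC$. Hence nothing can be learned outside $\cC$, and
$\|Q^n_\theta-Q^n_0\|_{\mathrm{TV}}\le\PP[\cC]$.
\end{remark}

\subsection{The sharp threshold}

For $\sigma\neq1$, we define
\[
\lambda_c:=\frac{\pi\sqrt{2+\sigma^2}}{\sigma}\log\frac{1+\sigma^2}{|1-\sigma^2|}.
\]

\begin{theorem}[Detection and estimation of the skewness]\label{thm:main}
Consider Data~\ref{data} with $\sigma\ne1$, and let $n\to\infty$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $\lambda<\lambda_c$,
\[
\sup_{\theta^2\log n\le\lambda}\|Q^n_\theta-Q^n_0\|_{\mathrm{TV}}
=O\big((\log n)^{-1/2}\big).
\]
\item For every $\lambda>\lambda_c$, there exist estimators $\hat\theta_n$ such
that
\begin{gather}
\PP_0[\hat\theta_n\ne0]\to0,\qquad
\sup_{\theta^2\log n\ge\lambda}\PP_\theta[\cC,\ \hat\theta_n=0]\to0,
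\label{eq:test}\\
\sup_{\theta\in(-1,1)}\PP_\theta\Big[\hat\theta_n\neq0,\
|\hat\theta_n-\theta|>\frac1{\log n}\Big]\to0.\label{eq:est}
\end{gather}
In particular, $\|Q^n_\theta-Q^n_0\|_{\mathrm{TV}}\to\PP[\cC]$ uniformly over
$\theta^2\log n\ge\lambda$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact minimax error]\label{cor:minimax}
Let $\sigma\ne1$ and
\[
R_n(a):=\inf_{\tilde\theta_n}\ \sup_{\theta\in(-1,1)}
\PP_\theta\Big[|\tilde\theta_n-\theta|>\frac a{\sqrt{\log n}}\ \Big|\ \cC\Big],
\]
where the infimum runs over all estimators. If $a>\sqrt{\lambda_c}$, then
$R_n(a)\to0$. If $a<\sqrt{\lambda_c}$, then $\liminf R_n(a)\ge1/2$.
\end{corollary}

\subsection{The invisible interface}

The constant $\lambda_c$ behaves as $2\sqrt2\pi\sigma$ when $\sigma\to0$ and as
$2\pi/\sigma^2$ when $\sigma\to\infty$. The next result explains why it explodes
when the particle and the interface have the same volatility.

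\begin{theorem}[Identifiability]\label{thm:inv}
Let $\mathsf Q_\theta$ be the law of $\{X_u\}_{u\in[0,1]}$ under
$\PP_\theta[\,\cdot\,|\,\cC]$. If $\sigma\ne1$, the measures $\mathsf Q_\theta$,
$\theta\in(-1,1)$, are pairwise singular. If $\sigma=1$, they are all equivalent
to the Wiener measure, and so are the unconditional laws of $X$.
\end{theorem}

The case $\sigma=1$ is a skew version of the Burke property of reflected Brownian
motions, and is proved by the same kind of time reversal \cite{OY,STW}.

\begin{remark}
The estimator \eqref{eq:estimator} below is built to reach the exact constant, and
we make no claim about its practical performance. We do not treat the window
$\theta^2\log n\to\lambda_c$, nor an unknown $\sigma$. We also do not claim that
the precision $1/\log n$ is the best one at a fixed $\theta\ne0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
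\section{Asymptotic behavior of additive statistics}\label{sec:add}

\begin{notation}
We write $P_z$, $E_z$ for the law and the expectation when $Z_0=z$, the parameter
$\theta$ being implicit. We set $\mu(z):=1+\theta\sgn(z)$ and
$P_\mu:=\int P_z\,\mu(z)\vd z$, which is an infinite measure. The density of
$\mathcal N(0,u)$ is $g_u$. The constants $c,C>0$ may depend on $\sigma$ and on the
quantities which are declared to be fixed, but never on $\theta$.
\end{notation}

The process $|Z|$ is a reflected Brownian motion with local time $L$. Under $P_z$,
the law of $(Z_1,L_1)$ is (see \cite{ABTWW,L06})
\begin{equation}\label{eq:joint}
p^0_1(z,y)\vd y\,\delta_0(\mathrm dl)+\mu(y)\,a\,g_1(a)\vd y\vd l,
\qquad a=|z|+|y|+l,
\end{equation}
where $p_u^0(z,y):=\mathbf 1_{zy>0}\big(g_u(|z|-|y|)-g_u(|z|+|y|)\big)$. By
\eqref{eq:XZ}, given $(Z_1,L_1)=(y,l)$,
\begin{equation}\label{eq:cond}
X_1\sim\mathcal N\Big(\frac{y-z+\sigma^2\theta l}{s},\,v\Big),\qquad
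v:=\frac{\sigma^2}{s^2}<1.
\end{equation}
The transition density of $Z$ is
\begin{equation}\label{eq:dens}
p_u(z,y)=p_u^0(z,y)+\mu(y)g_u(|z|+|y|)\le u^{-1/2},
\end{equation}
so that $Z$ is reversible under $P_\mu$. The law of $L$, under $P_z$ or $P_\mu$,
does not depend on $\theta$. We have $P_z[L_1>0]\le e^{-z^2/2}$, and $L_1$ has
Gaussian tails uniformly in $z$. Finally, the model is invariant under Brownian
scaling, up to a change of starting point.

\begin{lemma}[Limiting coefficients]\label{lem:coef}
With $c_0:=\frac43\sqrt{2/\pi}$,
\[
E_\mu[L_1]=1,\qquad E_\mu[L_1X_1]=\frac{c_0\sigma^2}{s}\,\theta,\qquad
E_\mu[X_1^2-B_1^2]=c_0(\sigma^2-1)\theta^2.
\]
\end{lemma}

\begin{proof}
Since $E_z[L_u]=\int_0^ug_w(z)\vd w$, we have $E_\mu[L_u]=u$, and the Markov
property gives $E_\mu[L_1^2]=2\int_0^1\sqrt{2u/\pi}\vd u=c_0$. By reversibility,
$E_\mu[L_1(Z_1-Z_0)]=0$. We conclude with \eqref{eq:XZ} and the identity
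$X_1^2-B_1^2=2\theta sL_1X_1-\theta^2s^2L_1^2$.
\end{proof}

The next lemma is a variant of the laws of large numbers of \cite{J98,LMT19}. Its
exponent is not optimal, but it is uniform in $\theta$ and in the functional.

\begin{lemma}\label{lem:lln}
Let $p\ge4$ be an integer. Let $\xi$ be a functional of $\{(Z_u,X_u)\}_{u\le1}$
which vanishes on $\{L_1=0\}$, with $b:=\sup_z\|\xi\|_{L^{2p}(P_z)}<\infty$. Let
$\xi_i$ be the same functional of $\{(Z_{i+u},X_{i+u}-X_i)\}_{u\le1}$. Then, for
every integer $J\geq1$,
\[
\sup_z\Big\|\sum_{i<J}\xi_i-E_\mu[\xi]\,L_J\Big\|_{L^p(P_z)}\le C_p\,b\,J^{7/16}.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $E_z|\xi|^k\le b^ke^{-z^2/4}$ for
$1\le k\le p$. Replacing $\xi$ by $\xi-E_\mu[\xi]L_1$ and normalizing, we may
assume that $E_\mu[\xi]=0$ and $b=1$. By \eqref{eq:dens},
\begin{equation}\label{eq:occ}
\sup_z\sum_{i<I}E_z|\xi_i|^k\le C\sqrt I,\qquad 1\le k\le p.
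\end{equation}
For $0\le a\le a'$, we have $\int_0^\infty(g_u(a)-g_u(a'))\vd u=a'-a$, and
$u\mapsto g_u(a)$ has total variation at most $1$ on $[1,\infty)$. Hence
$\sum_{i\ge1}(g_i(a)-g_i(a'))\le a'-a+2$. Let $\phi(y):=E_y[\xi]$. Since
$\int\phi\mu=0$, we may subtract $\mu(y)g_i(|z|)$ from $p_i(z,y)$ when computing
$E_z[\xi_i]$. This gives
\begin{equation}\label{eq:pot}
\sup_z\sum_{i\ge0}|E_z[\xi_i]|\le1+C\int|\phi(y)|(1+|y|)\vd y\le C.
\end{equation}
Let $\eta:=\sum_{i<I}\xi_i$. We expand its powers and use the Markov property with
\eqref{eq:occ} and \eqref{eq:pot}. Uniformly in $z$, we obtain
\[
|E_z[\eta]|\le C,\qquad E_z[\eta^2]\le C\sqrt I,\qquad E_z|\eta|^p\le C_pI^{p/2}.
\]
Now cut $\{0,\dots,J-1\}$ into $O(J^{1/4})$ consecutive groups of size at most
$\lceil J^{3/4}\rceil$, and subtract from each group sum its conditional mean. By
the Burkholder--Rosenthal inequality for martingales, the norm of the total is at
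most
\[
C_p\big(J^{1/4}+(J^{1/4}J^{3/8})^{1/2}+J^{1/(4p)}J^{3/8}\big)\le C_pJ^{7/16}.
\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The second moment of the likelihood}\label{sec:second}

In this section the time step is $1$ and $|\theta|$ is small. Since
$(X,Z)\mapsto(-X,-Z)$ changes $\theta$ into $-\theta$, we take $\theta>0$.

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and the
norm of $L^2$ of the standard Gaussian measure on $\RR^j$. For $\rho\in(0,1]$, let
$U_\rho$ be the Ornstein--Uhlenbeck operator, which multiplies the Hermite chaos
of degree $k$ by $\rho^k$. Equivalently,
$\langle f,U_\rho f'\rangle=\EE[f(G)f'(G')]$ for standard Gaussian vectors $G,G'$
with correlation $\rho$. All the estimates are uniform in $\rho$.

\subsection{The kernel of two replicas}

Let $q_\theta(z,y)$ be the function of $x$ such that $q_\theta(z,y)(x)\,g_1(x)$ is
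the density of $(X_1,Z_1)$ at $(x,y)$ under $P_z$. In particular,
$q_0(z,y)(x)=g_v(y-z-x/s)$ has integral $1$ both in $y$ and in $z$. For
$z=(z_1,z_2)$ and $y=(y_1,y_2)$ in $\RR^2$, we set
\[
K(z,y):=\langle q_\theta(z_1,y_1),U_\rho\,q_\theta(z_2,y_2)\rangle\ge0,\qquad
m(z):=\mu(z_1)\mu(z_2).
\]
As usual, $Kf(z)=\int K(z,y)f(y)\vd y$ and $fK(y)=\int f(z)K(z,y)\vd z$.

Let $\Lambda_j^z$ be the density of the first $j$ increments of $X$ under $P_z$,
with respect to the Gaussian measure. It is obtained by composing $j$ kernels
$q_\theta$. Hence
\begin{equation}\label{eq:replica}
\langle\Lambda_j^{z_1},U_\rho\Lambda_j^{z_2}\rangle=K^j1(z_1,z_2).
\end{equation}

We define $K_0$ as $K$, with $q_0$ in both factors, and $K_i$ by keeping $q_\theta$
in the $i$-th factor only. The kernel $K_0$ is the convolution with the Gaussian
law of covariance
\[
\Gamma:=\begin{pmatrix}1&\tr\\ \tr&1\end{pmatrix},\qquad
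\tr:=\frac\rho{s^2}\le\frac1{s^2}<1.
\]
The kernel $K_1$ is the transition kernel, at time $1$, of
\begin{equation}\label{eq:zeta}
\zeta:=\Big(Z,\ z_2+s^{-1}\big(\rho X+\sqrt{1-\rho^2}B'-\sigma W'\big)\Big),
\end{equation}
where $B'$ and $W'$ are new independent Brownian motions. This process is the sum
of a Brownian motion of covariance $\Gamma$ and of $\theta(1,\rho)L$.

\begin{lemma}\label{lem:K}
For $\theta$ small enough,
\begin{gather}
\sup_z\int|K-K_0|(z,y)\vd y+\sup_y\int|K-K_0|(z,y)\vd z\le C\theta,\label{eq:Ka}\\
\int|K-K_1|(z,y)\vd y\le Ce^{-cz_2^2},\qquad
\int_{|y-z|>a}K(z,y)\vd y\le Ce^{-ca^2},\label{eq:Kb}\\
|K1-1|(z)+|mK-m|(z)\le C\theta^2e^{-c|z|^2},\label{eq:Kc}\\
\int(K1-1)=\rho s^2\theta^2+O(\theta^3).\label{eq:Kd}
\end{gather}
\end{lemma}

\begin{proof}
A Gaussian integration gives $\|g_v(\cdot-b)/g_1\|^2=Ce^{b^2/(2-v)}$. For the first
two derivatives in $b$, the same bound holds up to a polynomial factor. As $v<1$,
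the three norms are at most $Ce^{b^2/2}$. When $\sigma^2\theta\le1$, the mean in
\eqref{eq:cond} is at most $a/s$ in absolute value, and $s>1$. So \eqref{eq:joint}
and Taylor's formula give, in norm and for $z,y\in\RR$,
\begin{equation}\label{eq:q}
\bar q:=q_\theta-q_0=\theta\dot q+O\big(\theta^2e^{-c(z^2+y^2)}\big),\qquad
\|\dot q(z,y)\|\le Ce^{-c(z^2+y^2)}.
\end{equation}
With an obvious notation,
\[
K_1-K_0=\langle\bar q,U_\rho q_0\rangle,\qquad
K_2-K_0=\langle q_0,U_\rho\bar q\rangle,\qquad
K=K_1+K_2-K_0+\langle\bar q,U_\rho\bar q\rangle.
\]
The operator $U_\rho$ is a positive contraction, $q_0$ has unit integrals, and the
increments of $\zeta$ have Gaussian tails. Thus \eqref{eq:Ka} and \eqref{eq:Kb}
follow from \eqref{eq:q}.

The function $e(z):=\int\bar q(z,y)\vd y$ is centered, with norm at most
$C\theta e^{-cz^2}$. The same is true of
\[
e^*(y):=\int\mu(z)q_\theta(z,y)\vd z-\mu(y)
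=\int\mu(z)\bar q(z,y)\vd z+\int(\mu(z)-\mu(y))q_0(z,y)\vd z.
\]
Indeed, it is centered because $\mu$ is invariant. The last integral is bounded by
$2\theta$ times a $[0,1]$-valued function of mean $\int_{|y|}^\infty g_1$. Now
\eqref{eq:Kc} follows from
\[
(K1-1)(z)=\langle e(z_1),U_\rho e(z_2)\rangle,\qquad
(mK-m)(y)=\langle e^*(y_1),U_\rho e^*(y_2)\rangle.
\]

Finally, for $\phi\in C_c^\infty(\RR)$,
\[
\int\langle e(z),\phi\rangle\vd z=\int E_z[\phi(X_1)-\phi(B_1)]\vd z
=\theta s\int E_z[\phi'(X_1)L_1]\vd z+O(\theta^2).
\]
The last integral is continuous in $\theta$ by \eqref{eq:joint} and
\eqref{eq:cond}. At $\theta=0$, it equals $\EE[\phi'(B_1)]=\langle x,\phi\rangle$,
since the local times of $\beta$ at time $1$ have integral $1$ over the levels.
Therefore $\iint\dot q\vd y\vd z$ is the function $x\mapsto sx$. This proves
\eqref{eq:Kd}.
\end{proof}

\begin{notation}
For $t\ge1$ and $\gamma:=1-1/t$, let $\nu:=(1-\gamma)\sum_{j\ge0}\gamma^j\,mK^j$.
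We also set
\[
\tau:=\frac{\rho-\tr}{\sqrt{1-\tr^2}}=\frac{\rho\sigma^2}{\sqrt{s^4-\rho^2}},\qquad
\alpha:=\frac{s^4}{4\sigma^2},\qquad
D(\rho,\lambda):=\alpha-(\alpha-1)e^{2\lambda\tau/\pi}.
\]
\end{notation}

Note that $\alpha-1=(1-\sigma^2)^2/(4\sigma^2)$, and that
$\tau=\sigma/\sqrt{2+\sigma^2}$ when $\rho=1$. So, for $\sigma\neq1$, the function
$D\le1$ decreases in both variables and
\begin{equation}\label{eq:root}
D(1,\lambda_c)=0.
\end{equation}
The following estimate is the core of the article.

\begin{proposition}\label{prop:nu}
Fix $\bar\lambda<\infty$. Let $\theta$ be small enough, $\theta^2\log t\le\bar\lambda$
and $D:=D(\rho,\theta^2\log t)\ge\theta^{1/12}$. Then
\[
\sup\nu\le\frac2D\qquad\text{and}\qquad
\int\nu\,(K1-1)=\frac{\theta^2}{D}\big(\rho s^2+O(\theta^{1/12})\big).
\]
\end{proposition}

\subsection{A test function}

We look for a function which is almost harmonic for $K$ between the radii
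$r_0:=\theta^{-1/6}$ and $r_1:=\sqrt t$. These are separated by as many as
$\theta^{-2}$ dyadic scales, so the effect of the axes must be computed to the
second order in $\theta$.

\begin{lemma}\label{lem:f}
Let $t\ge1/\theta$ and $\lambda:=\theta^2\log t\le\bar\lambda$. Set
$\omega:=e^{2\lambda\tau/\pi}$ and $\kappa:=\pi\sqrt{1-\tr^2}$. There exist a
continuous function $f$ with compact support, and functions $\psi_0,\psi_1\ge0$
with $\psi_i\le Cr_i^{-2}\mathbf 1_{|z|\le Cr_i}$, such that
\begin{gather}
\big\|Kf-f-f(0)(K1-1)+\psi_0-\psi_1\big\|_{L^1(\RR^2)}\le C\theta^{1/6},
\label{eq:f1}\\
\int\psi_0=\kappa\omega+O(\theta),\quad\int\psi_1=\kappa+O(\theta),\quad
f(0)\int(K1-1)=\kappa\alpha(\omega-1)+O(\theta),\label{eq:f2}\\
|f(z)|\le C\min\big\{\theta^{-2},\,1+\log^+(\sqrt t/|z|)\big\}.\label{eq:f3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The generator.} Let $(r,\varphi)$ be the polar coordinates of
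$\Gamma^{-1/2}z$ and let $w:=\log r$. Then
$\mathrm dz=\sqrt{1-\tr^2}\,r^2\vd w\vd\varphi$ and
\[
\Delta:=\partial_1^2+2\tr\,\partial_1\partial_2+\partial_2^2
=r^{-2}(\partial_w^2+\partial_\varphi^2).
\]
Suppose that, away from $\{z_2=0\}$, $f$ is locally a smooth function plus $z_1^+$
times a smooth function. Until $\zeta$ reaches $\{z_2=0\}$, the formulas of It\^o
and Tanaka show that the finite variation part of $\mathrm df(\zeta_u)$ is
$\frac12\Delta f(\zeta_u)\vd u+\cJ f(\zeta_u)\vd L_u$. Here, on $\{z_1=0\}$,
\[
2\cJ f:=(1+\theta)\partial_1^+f-(1-\theta)\partial_1^-f+2\rho\theta\,\partial_2f .
\]
In the Euclidean structure of $\Gamma^{-1/2}z$, the unit normal derivative to this
axis is $\partial_1+\tr\,\partial_2$, and
$\partial_2=\sgn(z_2)(1-\tr^2)^{-1/2}\partial_r$ on it. Regarding $m$ as a function
of $\varphi$, we get
\begin{equation}\label{eq:J}
2\mu(z_2)\,r\,\cJ f=[m\,\partial_\varphi f]+\mathsf n_\pm\,\partial_wf,\qquad
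\mathsf n_\pm:=2\theta\tau(\theta\pm1),
\end{equation}
where $\pm$ is the sign of $z_2$ and $[\,\cdot\,]$ is the jump in the direction of
increasing $\varphi$. The same formula holds for the other axis, after exchanging
the indices.

\emph{The construction.} Let $\mathsf n$ be the signed measure on the circle with
an atom $\mathsf n_+$ on each of the two positive half-axes and an atom
$\mathsf n_-$ on each of the two negative ones. Its total mass is $8\theta^2\tau$.
Set
\[
\varepsilon:=\frac{8\theta^2\tau}{\int m\vd\varphi}
=\frac{4\tau\theta^2}{\pi}+O(\theta^3).
\]
The measure $\mathsf n-\varepsilon m\vd\varphi$ has zero mass and total variation
$O(\theta)$. Hence there is a periodic, continuous, piecewise quadratic function
$h$ with
\[
(mh')'=\mathsf n-\varepsilon m,\qquad |h|+|h'|\le C\theta.
\]
Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$
on $[1,\infty)$. With $w_i:=\log r_i$, define $F$ by $F(+\infty)=0$ and
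\[
F'(w)=-e^{\varepsilon(w_1-w)}\big(\chi(w-w_0)-\chi(w-w_1)\big).
\]
We set
\[
f:=F(w)-F'(w)h(\varphi),\qquad
\psi_i:=\frac{e^{\varepsilon(w_1-w)}\chi'(w-w_i)}{2r^2},\qquad
\psi:=\psi_1-\psi_0=\frac{F''+\varepsilon F'}{2r^2}.
\]
The function $f$ is constant on $\{r\le r_0\}$. We have
$\varepsilon w_1=\log\omega+O(\theta)$ and $\varepsilon w_0=O(\theta)$. It follows
that $F'$ is bounded, that $\int(|F''|+|F'''|)\le C$ and that
$\varepsilon f(0)=\omega-1+O(\theta)$. Besides, \eqref{eq:Kd} reads
$\int(K1-1)=\kappa\alpha\varepsilon+O(\theta^3)$. This gives \eqref{eq:f2} and
\eqref{eq:f3}.

Off the axes $h''=-\varepsilon$, and on them $[mh']=\mathsf n_\pm$. Therefore
\[
\tfrac12\Delta f-\psi=-\frac{F'''h}{2r^2},\qquad
2\mu(z_2)\,r\,\cJ f=-\mathsf n_\pm F''h,
\]
and so
\begin{equation}\label{eq:resid}
\int_{\RR^2}\big|\tfrac12\Delta f-\psi\big|+\int_\RR|\cJ f(0,z_2)|\vd z_2\le C\theta.
\end{equation}

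\emph{Back to discrete time.} Let $\bar f:=f-f(0)$. We must bound
$K\bar f-\bar f-\psi$ in $L^1$. On $\{r<r_0/2\}$, this function is
$O(\theta^{-2}e^{-cr_0^2})$ by \eqref{eq:Kb}, which is negligible. By symmetry, it
remains to consider the region where $r\ge r_0/2$ and $|z_2|\ge|z_1|$.

Start $\zeta$ from a point $z$ of this region. Let $S$ be the minimum of $1$ and of
the hitting time of $\{z_2=0\}$. The event $\{S<1\}$ has probability at most
$Ce^{-c|z|^2}$. By \eqref{eq:Kb},
\[
K\bar f(z)-\bar f(z)
=\EE\Big[\int_0^S\tfrac12\Delta f(\zeta_u)\vd u+\int_0^S\cJ f(\zeta_u)\vd L_u\Big]
+O\big(\theta^{-2}e^{-c|z|^2}\big).
\]
The measure $\mu(z_1)\vd z$ is invariant for $\zeta$, the dynamics commutes with
the translations in $z_2$, and $E_\mu[L_1]=1$. So \eqref{eq:resid} shows that the
right-hand side differs from $\EE\int_0^1\psi(\zeta_u)\vd u$ by $O(\theta)$ in
$L^1$ of the region. Finally, $\psi_i$ is supported in a ball of radius $Cr_i$, its
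gradient is $O(r_i^{-3})$, and $\zeta_u-z$ has Gaussian tails. Thus replacing
$\psi(\zeta_u)$ by $\psi(z)$ costs $O(1/r_0)=O(\theta^{1/6})$ in $L^1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nu}}

By \eqref{eq:Kc}, $mK/m=1+O(\theta^2)$. If $t\le1/\theta$, this gives
$\nu=1+O(\theta)$. As $D=1+O(\theta)$, the result then follows from \eqref{eq:Kc}
and \eqref{eq:Kd}. Let now $t\ge1/\theta$. In Steps 1 to 4, we assume that
$M:=\max\{1,\sup\nu\}$ is finite. We use the equation
\begin{equation}\label{eq:res}
\nu=(1-\gamma)m+\gamma\,\nu K.
\end{equation}

\paragraph*{Step 1: $\nu$ is flat near the origin.}
By \eqref{eq:Ka} and \eqref{eq:res}, $|\nu-\nu K_0|\le CM\theta$. Hence
$|\nu-\nu K_0^j|\le CM\theta j$, while the gradient of $\nu K_0^j$ is at most
$CM/\sqrt j$. With $j:=\lceil\theta^{-2/3}\rceil$ and $\nu_0:=\nu K_0^j(0)$, we get
\begin{equation}\label{eq:flat}
|\nu(z)-\nu_0|\le CM\theta^{1/3}(1+|z|).
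\end{equation}

\paragraph*{Step 2: a maximum principle.}
Let $K^*\phi:=((m\phi)K)/m$ and $\phi_0(z):=e^{-|z|}$. There are constants
$c_1,R>0$ such that $\gamma K^*\phi_0\ge(1+c_1)\phi_0$ on $\{|z|\ge R\}$. Indeed,
for bounded $y$ and large $|z|$, the ratio $\phi_0(z+y)/\phi_0(z)$ is close to
$e^{-y\cdot z/|z|}$, whose mean under $\mathcal N(0,\Gamma)$ is at least
$e^{(1-s^{-2})/2}>1$. It is then enough to restrict the integral to a large fixed
ball and to use \eqref{eq:Ka}.

Let $\phi:=\nu/m+\theta M\phi_0$. By \eqref{eq:res} and \eqref{eq:Kc}, for
$|z|\ge R$ and small $\theta$,
\[
\phi(z)\le1-\gamma+\gamma\sup\phi+CM\theta^2e^{-c|z|^2}-c_1\theta Me^{-|z|}
\le1-\gamma+\gamma\sup\phi.
\]
So either $\sup\phi\le1$, or $\sup\phi$ is the supremum over $\{|z|\le R\}$. With
\eqref{eq:flat},
\begin{equation}\label{eq:max}
M\le\max\{1,\nu_0\}+CM\theta^{1/3}.
\end{equation}

\paragraph*{Step 3: $\nu$ is close to $m$ at the scale $\sqrt t$.}
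Let $d:=\nu-m=\sum_{j\ge0}\gamma^{j+1}(mK-m)K^j$. We first check that $d$ is
integrable. The integrable functions $d_J:=\sum_{j<J}\gamma^{j+1}|mK-m|K^j$ are
bounded by $CtM$ and satisfy $d_J\le\gamma d_JK+|mK-m|$. Integrating and using
\eqref{eq:Kc} gives $(1-\gamma)\int d_J\le CtM$, uniformly in $J$.

The same computation applied to $d=\gamma dK+\gamma(mK-m)$, now with $|d|\le CM$,
gives $(1-\gamma)\int|d|\le CM\theta^2$. That is,
\begin{equation}\label{eq:L1}
\int|\nu-m|\le CM\theta^2t.
\end{equation}

\paragraph*{Step 4: the value at the origin.}
Let $f$ be given by Lemma~\ref{lem:f}. By \eqref{eq:res},
\[
\int\nu\,(Kf-f)=\frac1{t-1}\int(\nu-m)f=O\big(M\theta^2\log(1/\theta)\big).
\]
For the last bound we used \eqref{eq:f3}, together with $|\nu-m|\le CM$ on
$\{|z|\le\theta\sqrt t\}$ and \eqref{eq:L1} elsewhere. We now integrate
\eqref{eq:f1} against $\nu$ and use \eqref{eq:f2}. The terms $f(0)(K1-1)$ and
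$\psi_0$ are evaluated with \eqref{eq:flat}, and $\psi_1$ with \eqref{eq:L1}. We
obtain
\[
\nu_0\kappa\alpha(\omega-1)-\nu_0\kappa\omega+\kappa=O(M\theta^{1/6}).
\]
Since $\omega-\alpha(\omega-1)=D$, this is
\begin{equation}\label{eq:nu0}
\nu_0D=1+O(M\theta^{1/6}).
\end{equation}
As $\theta^{1/12}\le D\le1$, \eqref{eq:max} and \eqref{eq:nu0} give
$M\le1/D+CM\theta^{1/12}$, hence $M\le2/D$. Then $\nu_0D=1+O(\theta^{1/12})$, and
the second claim follows from \eqref{eq:Kc}, \eqref{eq:Kd} and \eqref{eq:flat}.

\paragraph*{Step 5: $\nu$ is bounded.}
The assumptions of the proposition also hold for every $t'\in[1/\theta,t]$. Denote
the corresponding objects by $\gamma'$ and $\nu'$. If $\nu'$ is bounded, then
$\nu'\le2\theta^{-1/12}$ by the previous steps. So
\[
\gamma'\nu'K=\nu'-m/t'\le(1-\delta)\nu',\qquad\delta:=\frac{\theta^{1/12}}{4t}.
\]
Since $m\le t'\nu'$, the series defining $\nu$ remains bounded for every parameter
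smaller than $\gamma'/(1-\delta)$. Starting from $t'=1/\theta$, we reach $t$ in
finitely many steps. \qed

\begin{corollary}\label{cor:chi}
Fix $\bar\lambda,C_1,c_1>0$. Let $\mathsf p\le C_1/\sqrt j$ be a probability density
on $\RR$ and $\Lambda:=\int\Lambda_j^z\,\mathsf p(z)\vd z$. Assume that $|\theta|$ is
small enough, that $\theta^2\log(2j)\le\bar\lambda$ and that
$D(\rho,\theta^2\log(2j))\ge c_1$. Then
$\langle\Lambda,U_\rho\Lambda\rangle\le1+C\theta^2$.
\end{corollary}

\begin{proof}
Take $t=2j$. Then $\sum_{i<j}mK^i\le4j\nu$ and
$\mathsf p\otimes\mathsf p\le Cm/j$. By \eqref{eq:replica},
\[
\langle\Lambda,U_\rho\Lambda\rangle-1
=\sum_{i<j}\int\big((\mathsf p\otimes\mathsf p)K^i\big)(K1-1)
\le C\int\nu\,|K1-1|\le C\theta^2.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Detectors of the local time}\label{sec:det}

In this section $\sigma\ne1$. We use hypercontractivity \cite[Chapter~5]{Ja}: a
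polynomial $T$ of degree at most $k$ in Gaussian variables satisfies
$\|T\|_{L^p}\le(p-1)^{k/2}\|T\|_{L^2}$ for $p\ge2$.

\begin{definition}
A \emph{detector} of length $j$ is a polynomial $T$ on $\RR^j$ with mean $0$ and
variance at most $1$ under the standard Gaussian measure. For a process $V$, we
denote by $T[V]$ its value at $\{\sqrt j(V_{i/j}-V_{(i-1)/j})\}_{i=1,\dots,j}$. Its
\emph{signal} and its \emph{sizes} under the parameter $\theta$ are
\[
S_\theta(T):=E_\mu\big[T[X]-T[B]\big],\qquad
b_{\theta,p}(T):=\sup_z\|T[X]\|_{L^p(P_z)}.
\]
\end{definition}

Given Data~\ref{data}, we cut the normalized increments
$\sqrt n(X_{i/n}-X_{(i-1)/n})$ into consecutive blocks
$\mathbf x_0,\mathbf x_1,\dots$ of length $j$, and we set
\[
A^T(u):=\sqrt{\frac jn}\sum_{i<\lfloor nu/j\rfloor}T(\mathbf x_i),\quad u\in[0,1],
\qquad N:=\lfloor\log n\rfloor^{17}.
\]

\begin{lemma}\label{lem:agg}
Fix $\delta>0$ and constants $C_p$. Let $\mathcal T$ be a family of at most $n^3$
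detectors, of length at most $n^{1-\delta}$ and degree at most $\sqrt{\log n}$, with
$b_{\theta,p}(T)\le C_pn^{\delta/100}$ for all $p$. With $\PP_\theta$-probability
tending to $1$, uniformly in $\theta$ and $\mathcal T$,
\[
|A^T(i/N)-S_\theta(T)L_{i/N}|\le2\log n\qquad
\text{for all }T\in\mathcal T\text{ and }0\le i\le N.
\]
\end{lemma}

\begin{proof}
Fix $T$ and $u=i/N$, and let $J:=n/j\ge n^\delta$. Let $A_B$ be defined as $A^T(u)$,
with $B$ in place of $X$. It is $J^{-1/2}$ times a sum of at most $J$ independent
centered variables of variance at most $1$. By hypercontractivity, the probability
that one of them exceeds $J^{1/4}$ in absolute value decays faster than any power
of $n$. Truncating at this level and applying Bernstein's inequality, we see that
the same is true of $\PP[|A_B|>\log n]$.

Next we apply Lemma~\ref{lem:lln} to $\xi=T[X]-T[B]$, with $j/n$ as the unit of
time. The increment of $L$ over an incomplete block is $O(J^{-1/2})$ in $L^p$.
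Hence
\[
\|A^T(u)-A_B-S_\theta(T)L_u\|_{L^p}\le C'_p\,n^{\delta/100}J^{-1/16}
\le C'_p\,n^{-\delta/20}.
\]
We conclude by Markov's inequality with a large $p$ and a union bound.
\end{proof}

So a detector with a large signal reveals $L$ up to a multiplicative constant. We
now construct such detectors.

\subsection{Skewness far above the threshold}

By Lemma~\ref{lem:coef}, the realized variance has a bias at every scale. We add up
these biases over the scales, and amplify the result by taking a product.

\begin{lemma}\label{lem:large}
For $n$ large, there is a detector $T_*$, independent of $\theta$, of length at
most $84\sqrt n$ and degree $168$, with $b_{\theta,p}(T_*)\le C_p(\log n)^{42}$ for
all $\theta$ and $p$, and
\[
S_\theta(T_*)\ge c(\log n)^{21}\qquad\text{whenever }|\theta|\ge(\log n)^{-1/8}.
\]
\end{lemma}

\begin{proof}
Let $k:=\lfloor\frac12\log_2n\rfloor$ and
\[
Q[V]:=\frac1{\sqrt k}\sum_{l=1}^k2^{-l/2}\sum_{i<2^l}
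\Big(2^l\big(V_{(i+1)2^{-l}}-V_{i2^{-l}}\big)^2-1\Big).
\]
For $V=B$, the terms of indices $l$ and $l'$ have covariance
$2\cdot2^{-|l-l'|/2}$. So $Q[B]$ is bounded in $L^2$, hence in every $L^p$. Applying
Lemmas~\ref{lem:coef} and~\ref{lem:lln} to $\xi=X_1^2-B_1^2$ at each level $l$, we
find
\[
Q[X]=aL_1+R,\qquad a:=c_0(\sigma^2-1)\theta^2\sqrt k,\qquad
\sup_z\|R\|_{L^p(P_z)}\le C_p.
\]
Let $T_*$ be the product of the values of $Q$ on $84$ consecutive blocks, multiplied
by a constant $c'$ such that its variance is at most $1$. The bound on the sizes
follows from H\"older's inequality.

Rescale time so that each block has length $1$. Then $T_*[X]-T_*[B]$ equals
$c'a^{84}\prod_{i<84}(L_{i+1}-L_i)$ plus a remainder. The remainder vanishes on
$\{L_{84}=0\}$, and its norm in $L^2(P_z)$ is at most $C(1+|a|)^{83}$. By the
Cauchy--Schwarz inequality, $S_\theta(T_*)=c''a^{84}+O((1+|a|)^{83})$, where $c''>0$
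does not depend on $\theta$. Under our assumption, $|a|\ge c(\log n)^{1/4}$.
\end{proof}

\subsection{Skewness down to the threshold}

\begin{proposition}\label{prop:det}
Fix $\lambda_1>\lambda_c$. For every small enough $\theta\ne0$, there is a detector
$T_\theta$ of length at most $2|\theta|^{-1}e^{\lambda_1/\theta^2}$ and degree
$k\le2|\theta|^{-1/13}$ such that
\[
S_\theta(T_\theta)\ge\exp\big(c|\theta|^{-1/13}\big),\qquad
b_{\theta',p}(T_\theta)\le C_p^{\,k}\quad\text{for all }p\text{ and }|\theta'|\le|\theta|.
\]
\end{proposition}

\begin{proof}
We take $\theta>0$, a unit time step, and $t:=e^{\lambda_1/\theta^2}$.

\emph{A generating function.} By \eqref{eq:replica} with $\rho=1$, \eqref{eq:Kb} and
\eqref{eq:Kc}, the norm $\|\Lambda^z_j-1\|$ has a Gaussian decay in $z$ for each
$j$. We may thus define $H_j:=\int(\Lambda_j^z-1)\mu(z)\vd z$. Let $H_{j,k}$ be its
projection on the chaos of degree $k$. By \eqref{eq:replica},
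\[
\sum_k\rho^k\|H_{j,k}\|^2=\int m\,(K^j1-1)=\sum_{i<j}\int(mK^i)(K1-1).
\]
Summing over $j$ with the weights $t^{-2}\gamma^{j-1}$ gives
\begin{equation}\label{eq:gen}
\sum_kV_k\rho^k=\int\nu\,(K1-1),\qquad
V_k:=t^{-2}\sum_{j\ge1}\gamma^{j-1}\|H_{j,k}\|^2\ge0.
\end{equation}
The numbers $V_k$ do not depend on $\rho$.

\emph{Choice of the degree.} By \eqref{eq:root}, $D(\cdot,\lambda_1)$ has a simple
zero $\rho_c\in(0,1)$, which does not depend on $\theta$. Let $\eta:=\theta^{1/13}$.
For a fixed $y>0$, $D(\rho_ce^{-\eta y},\lambda_1)$ is equivalent to a positive
constant times $\eta y$, so it exceeds $\theta^{1/12}$ for small $\theta$. By
Proposition~\ref{prop:nu}, there is $c_*>0$ such that
\[
\sum_k\frac{\eta V_k\rho_c^k}{\theta^2}\,e^{-k\eta y}
\xrightarrow[\theta\to0]{}\frac{c_*}y\qquad\text{for all }y>0.
\]
By the continuity theorem for Laplace transforms of positive measures
\cite[XIII.1]{F}, the measure $\sum_k\theta^{-2}\eta V_k\rho_c^k\,\delta_{k\eta}$
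converges vaguely to $c_*$ times the Lebesgue measure on $[0,\infty)$. Considering
the interval $[1,2]$, we find $k\in[1/\eta,2/\eta]$ such that
\[
V_k\ge c\,\theta^2\rho_c^{-k}\ge e^{c/\eta}.
\]

\emph{Choice of the length.} Let $\rho_0:=\rho_c/2$. Applying \eqref{eq:gen} and
Proposition~\ref{prop:nu} with $2t$ and $\rho_0$, we get
\[
t^{-2}\sum_j\Big(1-\frac1{2t}\Big)^{j-1}\|H_{j,k}\|^2\le\rho_0^{-k}.
\]
As $\gamma\le(1-\frac1{2t})^2$, the indices $j>t/\theta$ contribute at most
$C\rho_0^{-k}e^{-1/(2\theta)}=o(1)$ to $V_k$. Since
$\sum_jt^{-2}j\gamma^{j-1}=1$, there is $j\le t/\theta$ with
$\|H_{j,k}\|^2\ge jV_k/2$.

Let $T_\theta$ be the detector of length $2j$ which applies
$T:=H_{j,k}/\|H_{j,k}\|$ to its last $j$ coordinates. By the invariance of $\mu$ and
by scaling,
\[
S_\theta(T_\theta)=\frac{\langle H_j,T\rangle}{\sqrt{2j}}\ge\frac{\sqrt{V_k}}2.
\]

\emph{The sizes.} Let the true parameter be $\theta'$, with $|\theta'|\le\theta$. By
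\eqref{eq:dens}, $Z_j$ has a density bounded by $j^{-1/2}$, whatever the starting
point. Also, $\theta'^2\log(2j)\le\lambda_1+o(1)$ and $D(\rho_0,\lambda_1)>0$. So
Corollary~\ref{cor:chi} applies, with $\rho_0$, to the density $\Lambda$ of the last
$j$ increments. For an even $p$, the polynomial $T^p$ has degree $pk$, so it only
sees the chaoses of $\Lambda$ of degree at most $pk$. Therefore
\[
\langle\Lambda,T^p\rangle
\le\rho_0^{-pk/2}\langle\Lambda,U_{\rho_0}\Lambda\rangle^{1/2}\|T^p\|
\le C\Big(\frac{2p-1}{\rho_0}\Big)^{pk/2}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}, Item (i)}

After rescaling to a unit time step, $Z_0$ has a density bounded by $C/\sqrt n$. By
\eqref{eq:root}, $D(1,\theta^2\log(2n))$ is bounded away from $0$ when
$\theta^2\log n\le\lambda<\lambda_c$ and $n$ is large. Corollary~\ref{cor:chi} with
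$j=n$ and $\rho=1$ shows that the $\chi^2$ divergence of $Q^n_\theta$ from $Q_0^n$
is at most $C\theta^2$. The total variation distance is then at most $C|\theta|$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}, Item (ii)}

\paragraph*{The estimator.}
Choose $\lambda_c<\lambda_1<\lambda_2<\lambda$ and let
\[
\Theta_n:=\Big\{\vartheta\in n^{-2}\mathbb Z:\
\sqrt{\lambda_2/\log n}\le|\vartheta|\le2(\log n)^{-1/8}\Big\}.
\]
We list $T_*$ first, and then the detectors $T_\vartheta$, $\vartheta\in\Theta_n$, by
decreasing order of $|\vartheta|$. We say that $T$ \emph{fires} if
$|A^T(1)|>(\log n)^{20}$. If no detector fires, we set $\hat\theta_n:=0$. Otherwise
we \emph{select} the first detector $T$ which fires, and we set
\begin{equation}\label{eq:estimator}
\hat\theta_n:=\frac{s\sqrt N}{c_0\sigma^2}\sum_{i<N}
\frac{A^T(\frac{i+1}N)-A^T(\frac iN)}{A^T(1)}\,(X_{u_{i+1}}-X_{u_i}),\qquad
u_i:=\frac{\lfloor ni/N\rfloor}n.
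\end{equation}

\paragraph*{Reduction to the grid.}
By \eqref{eq:joint} and \eqref{eq:cond}, the law of $(X_1,Z_1,L_1)$ under $P_z$ is a
Lipschitz function of $\theta$ in total variation, uniformly in $z$. So moving
$\theta$ by at most $n^{-2}$ changes the joint law of the data and of
$\mathbf 1_\cC$ by $O(1/n)$. It is therefore enough to prove \eqref{eq:test} with
$\lambda_2$ in place of $\lambda$, and \eqref{eq:est} with $1/(2\log n)$ in place of
$1/\log n$, in the following two cases:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $|\theta|\ge(\log n)^{-1/8}$;
\item $\theta\in n^{-2}\mathbb Z$ and $|\theta|<(\log n)^{-1/8}$.
\end{enumerate}
Below, ``with high probability'' means outside an event whose probability tends to
$0$ uniformly in $\theta$. The symbol $O_\PP$ is also uniform in $\theta$.

\paragraph*{The selected detector.}
Call \emph{good} the detector $T_*$ and the detectors $T_\vartheta$ with
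$|\vartheta|\ge|\theta|$. For $\vartheta\in\Theta_n$, the length of $T_\vartheta$ is
at most $Cn^{\lambda_1/\lambda_2}\sqrt{\log n}$ and its degree is at most
$C(\log n)^{1/26}$. By Lemma~\ref{lem:large} and Proposition~\ref{prop:det}, the good
detectors satisfy the assumptions of Lemma~\ref{lem:agg} for some fixed $\delta>0$.

If $\theta=0$, all the detectors are good and their signals vanish. So with high
probability none of them fires, which is the first part of \eqref{eq:test}. By
Remark~\ref{rem:contact}, the same is true outside $\cC$ for every $\theta$.

Recall that the law of $L_1$ does not depend on $\theta$. In case (a), $T_*$ has a
signal at least $c(\log n)^{21}$, so it fires with high probability on $\cC$. In
case (b) with $\theta^2\log n\ge\lambda_2$, we have $\theta\in\Theta_n$. The signal
of $T_\theta$ is then at least $\exp(c(\log n)^{1/104})$, so it fires with high
probability on $\cC$, and all the detectors which precede it are good. In case (b)
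with $\theta^2\log n<\lambda_2$, all the detectors are good.

To sum up, the following holds with high probability. If a detector is selected, it
is good. If $\theta^2\log n\ge\lambda_2$ and $\cC$ occurs, a detector is selected.

\paragraph*{The error.}
Suppose that a good detector $T$ fires and that the event of Lemma~\ref{lem:agg}
occurs. Then $L_1>0$ and
\[
\Big|\frac{A^T(i/N)}{A^T(1)}-\frac{L_{i/N}}{L_1}\Big|\le\frac4{(\log n)^{19}},
\qquad0\le i\le N.
\]
Let $\Delta_i$ denote the increment over $[i/N,(i+1)/N]$. Replacing $u_i$ by $i/N$ in
\eqref{eq:estimator} costs $O_\PP(N^{3/2}n^{-1/2})$. Since
$\sqrt N\sum_i|\Delta_iX|=O_\PP(N)$, we obtain
\[
\hat\theta_n=\frac{s}{c_0\sigma^2L_1}\sqrt N\sum_{i<N}\Delta_iL\,\Delta_iX
+O_\PP\big((\log n)^{-2}\big).
\]
By Lemmas~\ref{lem:coef} and~\ref{lem:lln} applied to $\xi=L_1X_1$,
\[
\sqrt N\sum_{i<N}\Delta_iL\,\Delta_iX=\frac{c_0\sigma^2}{s}\,\theta L_1+O_\PP(N^{-1/16}).
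\]
Hence $\hat\theta_n-\theta=O_\PP((\log n)^{-17/16})$ on the event that a detector is
selected. This proves \eqref{eq:est}. When $\theta^2\log n\ge\lambda_2$, it also
shows that $\hat\theta_n\ne0$ with high probability on $\cC$, which completes
\eqref{eq:test}. The claim on the total variation follows from \eqref{eq:test} and
Remark~\ref{rem:contact}. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

If $a>\sqrt{\lambda_c}$, we use the estimator of Theorem~\ref{thm:main} with
$\lambda=a^2$. If $a<\sqrt{\lambda_c}$, choose $\lambda<\lambda_c$ with
$\sqrt\lambda>a$, and let $\theta_\pm:=\pm\sqrt{\lambda/\log n}$. By Item (i),
$\|Q^n_{\theta_+}-Q^n_{\theta_-}\|_{\mathrm{TV}}\to0$. By Remark~\ref{rem:contact},
the complement of $\cC$ contributes equally to both laws. So the two conditional
laws given $\cC$ are also at distance $o(1)$. No value lies within
$a/\sqrt{\log n}$ of both $\theta_+$ and $\theta_-$. Thus the two conditional error
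probabilities add up to at least $1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}

If $\sigma\ne1$, Theorem~\ref{thm:main} shows that $\hat\theta_n\to\theta$ in
$\mathsf Q_\theta$-probability for every $\theta$. Given two parameters, we extract a
subsequence which converges almost surely under both. This proves the singularity.

We now work under $P_\mu$ and reverse time. Let $\check Z_u:=Z_{1-u}$,
$\check L_u:=L_1-L_{1-u}$ and $\check\beta'_u:=\beta'_1-\beta'_{1-u}$. By
reversibility, $\check Z$ is a SBM with local time $\check L$. Its driving Brownian
motion is $\check\beta:=\check Z-\check Z_0-\theta\check L$. The image of $P_\mu$
under $(\check Z_0,\check\beta,\check\beta')$ is thus the product of $\mu(z)\vd z$
and of two Wiener measures. By \eqref{eq:XZ},
\[
X_1-X_{1-u}=\frac{\sigma\check\beta'_u-\check\beta_u}{s}
+\frac{\theta(\sigma^2-1)}{s}\,\check L_u.
\]
If $\sigma=1$, the last term vanishes. Then $X$ is a function of
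$(\check\beta,\check\beta')$ only, and this function has the law of a Brownian
motion. So $P_\mu[X\in A]=0$ if and only if $A$ is a null set of the Wiener measure.

Up to a null set, $\cC$ is the event that $-\check Z_0$ belongs to the range
$\check\beta([0,1])$. Hence
\[
P_\mu[X\in A,\ \cC]=\EE\Big[\mathbf 1_A(X)\int_{\check\beta([0,1])}\mu(-z)\vd z\Big],
\]
where the expectation is over $(\check\beta,\check\beta')$. The integral is almost
surely positive, so this measure also has the null sets of the Wiener measure.
Finally, $\PP_\theta$ and $P_\mu$ have the same null sets, because $Z_0$ has a
positive density. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
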